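# Sparse Solutions and Polylogarithmic Homotopy Paths in Regularized Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized approximate linear programming (RALP) selects features for a Markov decision process by bounding the $L_1$ norm of their weights. Its sampling error can be bounded independently of the number of features. No comparable guarantee has been known for the number of features it selects, or for the homotopy method that solves it. We prove both guarantees for every MDP and every set of bounded features, after a small random perturbation of the rewards and the objective.

Consider $n$ samples, $d$ features, norm bound $\Psi$, discount $\gamma$ and accuracy $\epsilon$, and let $\Lambda=\Psi/((1-\gamma)\epsilon)$. Up to powers of $\log(n+d)$, every vertex of the perturbed program uses $O(\Lambda^2)$ features, and the homotopy method traces the whole path in $O(\Lambda^4)$ expected pivots. The solutions are feasible and $\epsilon$-optimal for the original program. The sparsity bound is optimal up to logarithms, and without perturbation the path can be exponentially long. The same analysis gives a simplex method for matrix games, and for linear programs with $L_1$-bounded solutions, whose pivot count at fixed accuracy is polylogarithmic in both dimensions.

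## 1 Introduction

Linear value function approximation is only as good as its features, and good features are hard to choose by hand. Petrik, Taylor, Parr and Zilberstein (2010) proposed to supply very many candidates and let an $L_1$ constraint choose among them inside the approximate linear program (Schweitzer & Seidmann, 1985; de Farias & Van Roy, 2003). They bounded the sampling error of the resulting program, RALP, in terms of the norm bound $\psi$, whatever the number of candidates. They solve RALP by a homotopy method that follows the optimal solution as $\psi$ grows, and they use this path to choose $\psi$.

The approach is economical when the solutions are sparse and the path is short. Petrik et al. observed sparse solutions and fast running times, and left open the conditions that guarantee sparsity and thereby efficient solvers. Neither property holds in general. The optimal solution can use every feature, and the path can have exponentially many segments.

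We show that no condition on the MDP or on the correlations between features is needed. It suffices to add a little independent noise to the rewards and the objective. The noise has two effects.

First, it makes *every vertex* of the feasible region sparse. With noise of relative size $\sigma$, no feasible value function satisfies more than about $\sigma^{-2}\log n\log d$ Bellman constraints with equality.

Second, it makes sparse paths short. The expected number of bases on the path with at most $k$ tight constraints, after the initial one, is at most
$$30\,k^{3/2}/\sigma .$$
This bound does not involve the number of samples, the number of features, or any condition number. Together, the two results make the number of pivots polylogarithmic in the size of the program.

The homotopy method is a form of the parametric, or shadow vertex, simplex method (Gass & Saaty, 1955), which has long been studied under perturbation (Spielman & Teng, 2004; Kelner & Spielman, 2006). Bach and Huiberts (2025) obtain $O(\sigma^{-1/2}d^{11/4}\log^{7/4}n)$ pivots when the constraint matrix has Gaussian noise. Bach, Black, Huiberts and Kafer (2025) leave the matrix unperturbed, as we do. These bounds are polynomial in the number of variables. To our knowledge, ours is the first pivot bound for arbitrary bounded matrices that is polylogarithmic in both dimensions. Earlier guarantees of sparse $L_1$ paths require incoherence or sparse-eigenvalue conditions (Donoho & Tsaig, 2008; Pang et al., 2017), which we do not assume.

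Section 2 puts RALP in a normal form, and Section 3 describes the perturbation and the homotopy method. Section 4 bounds the sparsity. Section 5 bounds the number of pivots and states the main result, Theorem 3. Section 6 gives lower bounds, and Section 7 discusses the techniques and open questions. All proofs are in the appendix.

## 2 Framework and Notation

This section defines RALP and the normal form used in the analysis. Consider an MDP with discount factor $\gamma\in[0,1)$ and optimal value function $v^*$. Each of $n$ *samples* consists of a state $s_i$, an action, a reward $r_i$, and a distribution $P_i$ of the next state. The distribution may be exact or empirical, and $P_iv$ is the expectation of $v$ under it. We make no assumption on how the samples were collected. The objective is given by a distribution $\bar\rho$ over states.

**Assumption 1 (Bounded Features).** The features are $\phi_0=\mathbf 1$ and $\phi_1,\dots,\phi_d$, with $|\phi_j(s)|\le1$ for all $j$ and $s$.

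For $v=w_0\mathbf 1+\sum_{j\ge1}w_j\phi_j$ and $w=(w_1,\dots,w_d)$, RALP is
$$\theta(\psi)=\min\big\{\bar\rho^\top v:\ v(s_i)\ge r_i+\gamma P_iv\ \text{ for all } i,\ \ \|w\|_1\le\psi\big\}.\tag{1}$$
As in Petrik et al. (2010), the constant feature is not regularized. The goal is to solve (1) for all $\psi\in[0,\Psi]$.

Define
$$M_{ij}=\phi_j(s_i)-\gamma P_i\phi_j-(1-\gamma)\bar\rho^\top\phi_j .$$
Then $|M_{ij}|\le2$ and $v(s_i)-\gamma P_iv=(1-\gamma)\bar\rho^\top v+(Mw)_i$. Put $m=2d$ and
$$A=\tfrac12[M,\,-M],\qquad w=\Psi(x^+-x^-),\qquad x=(x^+,x^-),\qquad t=\frac{(1-\gamma)\bar\rho^\top v}{2\Psi},\qquad u=\frac\psi\Psi .$$
Program (1) becomes
$$\min_{t,x}\ t+c^\top x\quad\text{s.t.}\quad t\mathbf 1+Ax\ge b,\qquad \mathbf 1^\top x\le u,\qquad x\ge0,\tag{2}$$
with $b=\bar b:=r/(2\Psi)$, $c=\bar c:=0$ and $u\in[0,1]$.

Statements about (2) hold for every $A\in[-1,1]^{n\times m}$ and, unless stated otherwise, for all $\bar b$ and $\bar c$. We write
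$$X=\{x\in\mathbb R^m_{\ge0}:\mathbf 1^\top x\le1\},\qquad Y=\{y\in\mathbb R^n_{\ge0}:\mathbf 1^\top y=1\}.$$
The $\arg\max$ of a vector is the set of indices of its largest entries. Running times count real arithmetic operations, with unit-cost access to the entries of $A$.

## 3 Perturbed Approximate Linear Programming

We perturb the right-hand side and the objective of (2) once, before the method starts. The features and transitions are unchanged.

**Assumption 2 (Noise).** For some $\sigma\in(0,1]$,
$$b=\bar b+\sigma\zeta,\qquad c=\bar c-\sigma\xi .$$
The entries of $\zeta$ and $\xi$ are independent, with a density $f$ that satisfies $f(a+h)\ge e^{-h}f(a)$ for all $a\in\mathbb R$ and $h\ge0$.

The standard exponential, Laplace, logistic and Gumbel densities all qualify. When the noise is added deliberately, we use the exponential. It only raises rewards, so feasibility for the original program is preserved.

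The homotopy method maintains a *basis*, which consists of a set $R$ of tight rows and a set $S$ of active variables, with $|R|=|S|+1$. It starts at $x=0$ and alternates two steps. The dual step lowers the multiplier $\lambda$ of the norm constraint until a row should be released or a variable should enter. The primal step, or *pivot*, then increases $u$ until another row becomes tight or a variable reaches zero. Appendix B gives the details. The bases it visits have the following form.

**Definition 1.** A pair $(R,S)$ with $|R|=|S|+1\ge2$ is *complementary* if both of the following hold:

- **(P)** Some $x\in X$ supported in $S$ has $R\subseteq\arg\max(b-Ax)$.
- **(D)** Some $y\in Y$ supported in $R$ has $S\subseteq\arg\max(A^\top y-c)$.

The *size* of the pair is $|R|$. Let $N$ be the number of complementary pairs, and $N_k$ the number of those with size at most $k$.

**Proposition 1.** *Under Assumption 2, the homotopy method almost surely computes an optimal solution of (2) for every $u\in[0,1]$. The bases it reaches after the first are distinct complementary pairs, so it makes at most $N+1$ pivots. An iteration from a basis of size $q$ takes $O(q(n+m))$ operations, reads at most one new row and one new column of $A$, and produces solutions $x$ with at most $q$ nonzero entries.*

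The two conditions in Definition 1 are symmetric. Regularization bounds the norm of $x$, and the constant feature bounds the norm of $y$. Moreover, (P) depends only on $\zeta$, and (D) depends only on $\xi$.

## 4 Sparsity Bounds

This section shows that noise in the rewards alone forces RALP to select few features. Let $K$ be the least number of $L_\infty$ balls of radius $\sigma/6$ that cover $\{Ax:x\in X\}$, and let
$$\kappa=106\,\sigma^{-2}\ln(4n)\ln(4m).$$

**Theorem 1 (Sparsity Bound).** *Under Assumption 2, for every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$ for all $u\in[0,1]$ simultaneously. Every feasible point of (2) has at most $\log_2(3K/\delta)$ tight rows, and every vertex has at most this many nonzero entries in $x$. Moreover, $\log_2K\le\kappa$.*

The statement concerns exact solutions and does not depend on the objective. It therefore applies to any solver that returns a vertex.

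The bound improves when the features are smooth. For RALP, $K$ is at most the covering number, in the supremum norm and at radius $\sigma/6$, of the convex hull of $\pm\phi_1,\dots,\pm\phi_d$. Suppose the features are uniformly Lipschitz, as Petrik et al. assume, on a bounded subset of a Euclidean space. Then $K$ has a bound that depends on neither $n$ nor $d$.

## 5 Pivot Bounds

Sparsity alone leaves up to $(nm)^k$ possible bases of size $k$. The next theorem shows that very few of them lie on the path.

**Theorem 2 (Pivot Bound).** *Under Assumption 2, for every integer $k\ge2$,*
$$\mathbb E N_k\le 30\,k^{3/2}/\sigma .$$
*For $k=\lceil\kappa\rceil+2$,*
$$\mathbb EN\le 30\,k^{3/2}/\sigma+1=O\big(\sigma^{-4}\ln^{3/2}(4n)\ln^{3/2}(4m)\big),$$
*and the homotopy method computes the exact path of (2) in $O((n+m)k^{5/2}/\sigma)$ expected operations.*

The first bound adapts to the solutions actually encountered. Any part of the path that uses few features is short, however many features were offered.

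The proof has two steps. First, a pair is complementary *with room to spare* with at least a constant fraction of the probability that it is complementary. The room is created by changing only the noise on $R$ and $S$. The variables $t$ and $\lambda$ then loosen all inactive constraints at once, which is why $n$ and $m$ do not appear. Second, any two pairs with room to spare are far apart in the $(u,\lambda)$ plane, so there cannot be many of them.

Choosing the noise level to match a target accuracy gives the main result.

**Theorem 3 (RALP Guarantee).** *Consider any samples and any features that satisfy Assumption 1. Let $\delta\in(0,1)$ and*
$$\Lambda=\frac{\Psi}{(1-\gamma)\epsilon}\ge1,\qquad \ell=\ln\frac{4(n+m)}\delta .$$
*Run the homotopy method with exponential noise and $\sigma=1/(4\Lambda\ell)$. For each $\psi\in[0,\Psi]$ it returns a value function $v_\psi$ that is feasible for the unperturbed program (1). In addition:*

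1. *With probability at least $1-\delta$, for all $\psi$ simultaneously, $\bar\rho^\top v_\psi\le\theta(\psi)+\epsilon$ and $v_\psi$ uses $O(\Lambda^2\ell^4)$ features.*
2. *The expected total number of pivots is $O(\Lambda^4\ell^7)$.*
3. *In expectation, the method reads $O(\Lambda^4\ell^7)$ rows and columns of the constraint matrix and takes $O((n+d)\Lambda^6\ell^{11})$ operations.*

For fixed $\Lambda$, the running time is nearly linear in $n+d$, although the program has $nd$ coefficients.

The statistical guarantees of RALP are preserved. The online error bound of Petrik et al. (2010) states that every feasible solution $v$ of (1) satisfies
$$\|v-v^*\|_{1,\rho}\le\bar\rho^\top v-\rho^\top v^*+\epsilon_c(\psi)+2\,\frac{\epsilon_s(\psi)+\epsilon_p(\psi)}{1-\gamma}.$$
Here $\rho$ is the target state distribution, and $\epsilon_c,\epsilon_s,\epsilon_p$ are their assumed bounds on the errors from estimating the objective, estimating constraints, and omitting constraints. The right-hand side depends on $v$ only through its objective value. The perturbed path therefore loses at most $\epsilon$ in this bound at every $\psi\le\Psi$, including the $\psi$ that minimizes it.

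The normal form also covers problems outside dynamic programming. In the next statement, $\ell=\ln(4(n+m)/\delta)$.

**Corollary 1 (Other Linear Programs).** *The homotopy method with exponential noise solves each of the following problems with probability at least $1-\delta$.*

1. *Consider a zero-sum game with payoffs in $[-1,1]^{n\times m}$, and let $\epsilon\le1$. In $O(\epsilon^{-4}\ell^7)$ expected pivots, the method finds mixed strategies in which every action played is within $\epsilon$ of a best response.*
2. *Consider $\min\{a^\top x:Bx\ge h,\ x\ge0\}$, where $B$ is $n\times m$ and all entries of $a$ and $B$ lie in $[-1,1]$. Suppose it has primal and dual optimal solutions with $L_1$ norms at most given numbers $\beta_1$ and $\beta_2$. Let $\beta=\beta_1(\beta_2+2)\ge\epsilon$. In $O((\beta/\epsilon)^4\ell^7)$ expected pivots, the method finds $x\ge0$ with $Bx\ge h-\epsilon\mathbf 1$ and $a^\top x\le\mathrm{OPT}+\epsilon$.*

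## 6 Lower Bounds

We now show that the sparsity bound is tight up to logarithms, that the perturbation is needed, and that the factor $1/\sigma$ in Theorem 2 cannot be replaced by a smaller power.

**Theorem 4 (Lower Bounds).** *Fix $\gamma\in[0,1)$. In parts 1 and 2, the features satisfy Assumption 1, all constraints are included, and $\bar\rho$ is uniform.*

1. *For all $\Psi$ and $\epsilon$ with $\Lambda\ge2$, there is an MDP with $O(\Lambda^2)$ states and features in which every feasible $\epsilon$-optimal solution of (1) at $\psi=\Psi$ uses more than $\Lambda^2/8$ features.*
2. *For every $d\ge2$, there is an MDP with $4d-1$ states and $d$ features in which $\theta$ has $2^{d-2}$ linear pieces on $[0,\frac12]$, while $\theta(\frac12)-\theta(1)=1/(16(1-\gamma))$.*
3. *For every sufficiently small $\sigma$, there is an instance of (2) with $n=m=O(\log(1/\sigma))$ and exponential noise for which $\mathbb EN=\Omega\big(\sigma^{-1}/\log^2(1/\sigma)\big)$.*

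By part 2, the unperturbed method can still be a constant away from optimal after $2^{d-2}$ pivots. On the same instance, the perturbed method reaches any fixed accuracy in a number of pivots polylogarithmic in $d$.

## 7 Conclusion and Related Work

After a small perturbation, both the size of RALP solutions and the number of pivots needed to compute them depend on the numbers of features and samples only through logarithms. This answers the sparsity question of Petrik et al. (2010) without structural assumptions, and it gives their homotopy method a complexity guarantee.

Several ingredients come from earlier work. The existence of sparse *approximate* solutions is classical (Maurey, in Pisier, 1981; Althöfer, 1994; Lipton & Young, 1994), and Lemma 1 is that argument. Klein and Young (2015) prove corresponding lower bounds for games. The geometric tail in Lemma 2 is known from exponential-shift clustering (Miller et al., 2015). Theorem 1 combines the two lemmas to control all exact vertices.

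Exponential perturbation of right-hand sides was used by Kelner and Spielman (2006) and Bach et al. (2025). The plan of showing that slacks and multipliers are typically large, and converting their product into progress along the path, is that of Bach and Huiberts (2025) and Bach et al. (2025). The new step is Lemma 3, which carries out this plan at a cost that depends only on the active set. The example in Theorem 4 is a variant of the cube of Klee and Minty (1972), analyzed with the sawtooth expansion of Yarotsky (2017). Exponential paths were known for parametric linear programs (Murty, 1980) and the Lasso (Mairal & Yu, 2012). Li and Singer (2018) and Sharma (2026) give smoothed bounds for the Lasso that are polynomial in the dimensions.

The results have limits. The dependence on $1/\epsilon$ is polynomial, and the right exponent for the number of pivots lies between 2 and 4. For an approximate solution at a single $\psi$, the randomized method of Grigoriadis and Khachiyan (1995) already runs in sublinear time with a better dependence on $\epsilon$, although it produces neither exact vertices nor an exact path. It remains open whether constraint generation, the other solver used for RALP, has a similar guarantee.

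## A Proofs

### A.1 Sparsity Bounds

**Lemma 1 (Covering).** *Each of $\{Ax:x\in X\}$ and $\{A^\top y:y\in Y\}$ is covered by at most $2^\kappa$ balls of radius $\sigma/6$ in $L_\infty$.*

*Proof.* A point $x\in X$ defines a distribution on the $m$ columns of $A$ and the zero vector, with mean $Ax$. Average $p=\lceil72\sigma^{-2}\ln(4n)\rceil$ independent draws. By Hoeffding's inequality, the average is farther than $\sigma/6$ from $Ax$ with probability at most $2ne^{-p\sigma^2/72}\le\frac12$.

The possible averages therefore form a cover, and there are at most $(m+1)^p$ of them. Since $p\le73\sigma^{-2}\ln(4n)$ and $73/\ln2<106$, this is at most $2^\kappa$. For the second set, exchange rows and columns. ∎

**Lemma 2 (Ties).** *Let $\zeta$ be as in Assumption 2. Suppose that a polytope $U\subset\mathbb R^n$ is covered by $K'$ balls of radius $\sigma/6$ in $L_\infty$. Then for every $q\ge1$,*
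$$\sum_{|R|=q}\Pr\big[\exists a\in U:\ R\subseteq\arg\max(a+\sigma\zeta)\big]\le3K'\,2^{-q}.$$

*Proof.* Fix the center $\hat a$ of one ball. Put $Z_i=\hat a_i/\sigma+\zeta_i$ and
$$T=\{i:Z_i\ge\max_lZ_l-\tfrac13\}.$$
For every $a$ in this ball, $\arg\max(a+\sigma\zeta)\subseteq T$. It suffices to show that $\mathbb E\binom{|T|}q\le3\cdot2^{-q}$.

Let $1\le p<n$. Condition on the index set $I$ of the $p$ largest $Z_i$ and on the values of the others, and let $z$ be the largest of these other values. The variables $Z_i$, $i\in I$, are then independent, each conditioned to exceed $z$. Integrating the density inequality in Assumption 2 gives
$$\Pr[Z_i>z+\tfrac13\mid Z_i>z]\ge e^{-1/3}\ge\tfrac23 .$$
The event $|T|\ge p+1$ requires $Z_i\le z+\frac13$ for all $i\in I$. Hence $\Pr[|T|\ge p+1]\le3^{-p}$, which also holds trivially for $p=0$ and $p\ge n$. Therefore
$$\mathbb E\binom{|T|}q=\sum_{p\ge q-1}\binom p{q-1}\Pr[|T|\ge p+1]\le\frac{3^{-(q-1)}}{(2/3)^q}=3\cdot2^{-q}.\qquad∎$$

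**Proof of Theorem 1.** Apply Lemma 2 to $U=\{\bar b-Ax:x\in X\}$ with $q=\lfloor\log_2(3K/\delta)\rfloor+1$. With probability at least $1-\delta$, we have $|\arg\max(b-Ax)|\le q-1$ for all $x\in X$. Every row that is tight at a feasible point $(t,x)$ belongs to this set.

A vertex of (2) has at least $m+1$ tight constraints. If $x$ has $p$ nonzero entries, then $m-p$ of these are sign constraints and at most one is the norm constraint. Thus at least $p$ rows are tight, and $p\le q-1$. The bound on $K$ is Lemma 1. ∎

### A.2 Pivot Bounds

The following lemma is applied once to each condition in Definition 1.

**Lemma 3 (Margin).** *Let $\zeta$ be as in Assumption 2. Let $C$ be a polytope, let $p_0\in C$, and let $F:C\to\mathbb R^n$ be affine with $\|F(p)-F(p_0)\|_\infty\le2$ on $C$. Fix a set $R$ of $q\ge1$ indices and $\eta\in(0,1)$. Define two events:*

- *$E$: some $p\in C$ has $R\subseteq\arg\max(F(p)+\sigma\zeta)$.*
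- *$E^+$: for some $p\in(1-\eta)C+\eta p_0$, the entries of $F(p)+\sigma\zeta$ in $R$ are equal and exceed all other entries by at least $2\eta$.*

*Then $\Pr[E^+]\ge(1-\eta)^{q-1}e^{-6\eta q/\sigma}\Pr[E]$.*

*Proof.* Both events are projections of polyhedra, so they are measurable. Condition on $\zeta_i$ for $i\notin R$, and regard the events as sets of values of
$$Z=F_R(p_0)+\sigma\zeta_R\in\mathbb R^q .$$
Let $\pi$ be the density of $Z$, and let $\bar Z$ be the average of the entries of $Z$. Define
$$T(Z)=(1-\eta)Z+\eta\bar Z\mathbf 1+6\eta\mathbf 1 .$$
This is an injective affine map with determinant $(1-\eta)^{q-1}$. It does not depend on $p$.

Take $Z\in E$ with witness $p$. Let $\mu$ be the largest entry of $F(p)+\sigma\zeta$, and put $\Delta=F(p)-F(p_0)$. Then $Z+\Delta_R=\mu\mathbf 1$. Hence every $Z_i$, and also $\bar Z$, lies within 2 of $\mu$.

We first show that $T(Z)\in E^+$, with witness $p'=(1-\eta)p+\eta p_0$. After the change, the entries in $R$ are
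$$T(Z)+(1-\eta)\Delta_R=\big((1-\eta)\mu+\eta\bar Z+6\eta\big)\mathbf 1 .$$
They are equal, and their common value is at least $\mu+4\eta$. An entry $i\notin R$ equals $F_i(p)+\sigma\zeta_i-\eta\Delta_i$, which is at most $\mu+2\eta$. This proves the claim.

We next compare densities. Each increment $T(Z)_i-Z_i=\eta(\bar Z-Z_i+6)$ is nonnegative, and the increments sum to $6\eta q$. Assumption 2 gives $\pi(T(Z))\ge e^{-6\eta q/\sigma}\pi(Z)$. By a change of variables,
$$\int_{E^+}\pi\ \ge\ \int_{T(E)}\pi\ =\ (1-\eta)^{q-1}\int_E\pi\circ T\ \ge\ (1-\eta)^{q-1}e^{-6\eta q/\sigma}\int_E\pi .$$
Averaging over the conditioned coordinates completes the proof. ∎

Fix $k\ge2$ and put $\eta=\sigma/(12k)$. For witnesses $x$ and $y$ of a complementary pair, define
$$t=\max_i(b-Ax)_i,\qquad g=t\mathbf 1+Ax-b,\qquad u=\mathbf 1^\top x,$$
$$\lambda=\max_j(A^\top y-c)_j,\qquad z=c+\lambda\mathbf 1-A^\top y .$$
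Then $g,z\ge0$ and $y^\top g=x^\top z=0$. Call a complementary pair of size at most $k$ *separated* if it has witnesses with
$$x_j\ge\eta/k\ \ (j\in S),\qquad g_i\ge2\eta\ \ (i\notin R),\qquad y_i\ge\eta/k\ \ (i\in R),\qquad z_j\ge2\eta\ \ (j\notin S).$$

**Lemma 4 (Packing).** *For all $b$ and $c$, there are at most $9k^{3/2}/\sigma$ separated pairs.*

*Proof.* Fix such witnesses for each separated pair. Take two distinct separated pairs, and mark the second with primes. Since $\mathbf 1^\top y=\mathbf 1^\top y'$ and the terms containing $A$ cancel,
$$(y-y')^\top(g-g')+(x-x')^\top(z-z')=(\lambda-\lambda')(u-u').$$
Using complementarity on the left gives
$$(\lambda-\lambda')(u'-u)=y^\top g'+y'^\top g+x^\top z'+x'^\top z .$$
All terms on the right are nonnegative. Each index in the symmetric differences $R\triangle R'$ and $S\triangle S'$ contributes at least $2\eta^2/k$. The number of these indices is positive, and it is even because $|R|-|S|=|R'|-|S'|$. Therefore
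$$(\lambda-\lambda')(u'-u)\ge4\eta^2/k.\tag{3}$$

Let $J$ be the number of separated pairs, and sort them by $u$. By (3), $u$ strictly increases and $\lambda$ strictly decreases along the list. The values of $u$ lie in $[0,1]$. The values of $\lambda$ lie within 1 of $\max_j(-c_j)$, because $\|A^\top y\|_\infty\le1$. Summing over consecutive pairs and applying the Cauchy–Schwarz inequality gives
$$(J-1)\frac{2\eta}{\sqrt k}\le\sum\sqrt{|\Delta u|\,|\Delta\lambda|}\le\sqrt2 .$$
Thus $J\le1+6\sqrt2\,k^{3/2}/\sigma\le9k^{3/2}/\sigma$, using $k\ge2$ and $\sigma\le1$. ∎

**Proof of Theorem 2.** Fix $(R,S)$ with $2\le|R|=|S|+1\le k$. Apply Lemma 3 twice:

- For (P), let $C$ consist of the points of $X$ supported in $S$. Let $p_0$ be the uniform distribution on $S$ and $F(x)=\bar b-Ax$. The index set is $R$ and the noise is $\zeta$.
- For (D), let $C$ consist of the points of $Y$ supported in $R$. Let $p_0$ be the uniform distribution on $R$ and $F(y)=A^\top y-\bar c$. The index set is $S$ and the noise is $\xi$.

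If both events $E^+$ occur, the pair is separated. Since $\zeta$ and $\xi$ are independent,
$$\Pr[(R,S)\text{ separated}]\ge(1-\eta)^{2k}e^{-12\eta k/\sigma}\Pr[(R,S)\text{ complementary}].$$
The factor on the right is at least $\frac56e^{-1}>0.3$. Summing over all pairs and applying Lemma 4 gives $\mathbb EN_k\le30k^{3/2}/\sigma$.

To count large pairs, drop the support restrictions in (P) and (D). The resulting events are independent. The first involves only $R$, and the second only $S$. By Lemmas 1 and 2, the expected number of complementary pairs of size $q$ is at most
$$\big(3\cdot2^{\kappa-q}\big)\big(3\cdot2^{\kappa-(q-1)}\big)=18\cdot4^{\kappa-q}.$$
For $k=\lceil\kappa\rceil+2$, these bounds sum over $q>k$ to at most $3/8$. This proves the bound on $\mathbb EN$.

When weighted by $q$, the same bounds sum to at most $k$. The expected total size of all complementary pairs is therefore at most $k\,\mathbb EN_k+k=O(k^{5/2}/\sigma)$. Proposition 1 gives the operation count. ∎

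### A.3 Solution Quality

**Lemma 5 (Accuracy).** *Let $\bar c=0$, and suppose that all entries of $\zeta$ and $\xi$ lie in $[0,\ell]$. For every $u\in[0,1]$, an optimal solution $(t,x)$ of the perturbed program (2) is feasible for the unperturbed one, and $t$ exceeds the unperturbed optimum by at most $2\sigma\ell$.*

*Proof.* Feasibility follows from $b\ge\bar b$. Let $(t^\circ,x^\circ)$ be optimal without perturbation. Then $(t^\circ+\sigma\ell,x^\circ)$ is feasible with perturbation. Since $-\sigma\ell\mathbf 1\le c\le0$,
$$t-\sigma\ell\le t+c^\top x\le t^\circ+\sigma\ell+c^\top x^\circ\le t^\circ+\sigma\ell .\qquad∎$$

**Proof of Theorem 3.** Feasibility holds because $\zeta\ge0$ and $\|w\|_1\le\Psi\,\mathbf 1^\top x\le\psi$.

Some noise entry exceeds $\ell$ with probability at most $(n+m)e^{-\ell}=\delta/4$. Outside this event, Lemma 5 bounds the error in the objective of (1) by
$$\frac{2\Psi}{1-\gamma}\cdot2\sigma\ell=\epsilon .$$

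We have $\kappa\le106\,\sigma^{-2}\ell^2=O(\Lambda^2\ell^4)$. By Theorem 1 with $\delta/2$, all bases on the path have size $O(\Lambda^2\ell^4)$ with probability at least $1-\delta/2$. Proposition 1 then bounds the number of features, which proves part 1. Parts 2 and 3 follow by substituting $\sigma$ and $\kappa$ in Theorem 2 and Proposition 1. ∎

**Proof of Corollary 1.** For part 1, add 1 to every payoff and divide by 2. This gives $A\in[0,1]^{n\times m}$, where the column player maximizes. Take $\bar b=0$, $\bar c=0$ and $\sigma=\epsilon/(2\ell)$.

Throughout the method, $\lambda\ge\max_j(A^\top y+\sigma\xi)_j>0$, so the method ends with $\mathbf 1^\top x=1$. By complementary slackness at the final point, $y$ is supported in $\arg\max(\sigma\zeta-Ax)$ and $x$ is supported in $\arg\max(A^\top y+\sigma\xi)$. If all noise entries are at most $\ell$, every action played is within $2\sigma\ell=\epsilon$ of a best response in the original game.

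For part 2, let $e(x)=\max\{0,\max_i(h-Bx)_i\}$ and
$$\Phi(x)=a^\top x+(\beta_2+1)e(x).$$
The dual solution shows that $a^\top x\ge\mathrm{OPT}-\beta_2e(x)$ for all $x\ge0$. Hence $\Phi(x)\ge\mathrm{OPT}+e(x)$. The primal solution has $\Phi=\mathrm{OPT}$ and norm at most $\beta_1$. It therefore suffices to minimize $\Phi$ to accuracy $\epsilon$ over $\beta_1X$.

The function $x\mapsto\Phi(\beta_1x)/\beta$ is a maximum of $n+1$ affine functions whose linear coefficients lie in $[-1,1]$. Minimizing it over $X$ is an instance of (2). Apply Lemma 5 with $\sigma=\epsilon/(2\beta\ell)$.

In both parts, all noise entries are at most $\ell$ with probability at least $1-\delta$, and Theorem 2 bounds the pivots. ∎

### A.4 Lower Bounds

**Lemma 6 (Embedding).** *Let $W\in[-1,1]^{p\times d}$, $a\in\mathbb R^p$ and $\Psi>0$. There is an MDP with $2p+1$ states such that, with all constraints and uniform $\bar\rho$, the least objective of (1) over $w_0$ equals $\max_i(a-Ww)_i/(1-\gamma)$ for every $w$ with $\|w\|_1\le\Psi$.*

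*Proof.* The states are $i^+$ and $i^-$ for $i\le p$, and one more state $o$. There is one action, which always leads to $o$. Set $\phi_j(i^\pm)=\pm W_{ij}$ and $\phi_j(o)=0$. Then $\bar\rho^\top\phi_j=0$, and the rows of $M$ are the feature vectors.

Give state $i^+$ the reward $a_i$, and all other states the reward $-2\Psi-\|a\|_\infty$. The quantity $(r-Mw)_s$ is at least $-\Psi-\|a\|_\infty$ at the states $i^+$, and at most this number elsewhere. Its maximum is therefore $\max_i(a-Ww)_i$. ∎

**Proof of Theorem 4, part 1.** Choose a power of two $d\in[\Lambda^2/4,\Lambda^2/2)$ and a $d\times d$ Hadamard matrix $H$. Put $w^\circ=(\Psi/d)\mathbf 1$. Apply Lemma 6 with $W$ consisting of the rows of $H$ and $-H$, and with $a=Ww^\circ$.

The least objective for $w$ is $\|H(w-w^\circ)\|_\infty/(1-\gamma)$, so $\theta(\Psi)=0$. If $w$ has at most $d/2$ nonzero entries, then
$$\|H(w-w^\circ)\|_\infty\ge\|w-w^\circ\|_2\ge\frac\Psi{\sqrt{2d}}>(1-\gamma)\epsilon .$$
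An $\epsilon$-optimal solution therefore uses more than $d/2\ge\Lambda^2/8$ features. ∎

**Proof of Theorem 4, parts 2 and 3.** Both parts use the same construction. Fix $D\ge1$. For $x=(x_0,\dots,x_D)$, let $h_j=x_j+\dots+x_D$. Take numbers $\alpha_0,\dots,\alpha_D$ and $\tau_1,\dots,\tau_D$ with
$$|\alpha_j-2^{-j}|\le\omega,\qquad|\tau_j-2^{1-j}|\le\omega,\qquad\omega\le\frac{2^{-D-2}}{D+1}.\tag{4}$$
Define $T_j(h)=\min(h,\tau_j-h)$ and
$$e(x)=\max\Big\{0,\ \max_{1\le j\le D}\big(h_j-T_j(h_{j-1})\big)\Big\},\qquad F(x)=2e(x)-\sum_{j=0}^D\alpha_jh_j .$$
Also define $G_D(h)=\alpha_Dh$ and $G_{j-1}(h)=\alpha_{j-1}h+G_j(T_j(h))$.

Every slope of $G_j$ has the form $\alpha_j\pm\alpha_{j+1}\pm\dots\pm\alpha_D$, and by (4) it lies in $(0,2^{1-j})$. Since $h_j\le T_j(h_{j-1})+e(x)$, it follows that
$$\alpha_{j-1}h_{j-1}+G_j(h_j)\le G_{j-1}(h_{j-1})+2^{1-j}e(x).$$
Summing over $j$ gives $F(x)\ge-G_0(h_0)$. Hence
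$$F(x)\ge-G_0(u)\quad\text{whenever }\|x\|_1\le u.\tag{5}$$
Call the sequence $h_0=u$, $h_j=T_j(h_{j-1})$ the *orbit* of $u$. If its last term is nonnegative, it defines a vector $x\ge0$ with $\|x\|_1=u$ that attains equality in (5).

*Part 2.* Take $\omega=0$ and $D=d-1$. For $u\in[0,1]$ the orbit satisfies $h_j\in[0,2^{-j}]$, so (5) is attained. Backward induction on $j$ shows that $G_j$ has $2^{D-j}$ pieces of length $2^{-D}$ on $[0,2^{-j}]$. Their slopes are the odd multiples of $2^{-D}$ in $(0,2^{1-j})$, in decreasing order. In particular, $G_0$ has $2^{d-2}$ pieces on $[0,\frac12]$, and $G_0(1)-G_0(\frac12)=\frac14$.

The function $F/4$ is a maximum of $2d-1$ affine functions whose linear coefficients lie in $[-1,1]$. Lemma 6 with $\Psi=1$ gives an MDP with $4d-1$ states and $\theta(\psi)=-G_0(\psi)/(4(1-\gamma))$.

*Part 3.* For $x\ge0$ we have $h_j\le h_{j-1}$, so only $D+1$ of those affine functions are needed. They define an instance of (2) with $n=m=D+1$ and $\bar c=0$. Row 0 corresponds to the term 0 in $e(x)$, and row $j$ to the term $h_j+h_{j-1}-\tau_j$.

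After perturbation, the objective minimized over $t$ is $\sigma\zeta_0+F(x)/4$, with
$$\alpha_j=2^{-j}+4\sigma(\xi_j-\xi_{j-1}),\qquad\tau_j=2^{1-j}-2\sigma(\zeta_j-\zeta_0),\qquad\xi_{-1}:=0 .$$
With probability at least $\frac12$, all noise entries are at most $\ln(4D+4)$. Condition (4) then holds provided that
$$\sigma\le\frac{2^{-D-4}}{(D+1)\ln(4D+4)} .$$
Choose the largest such $D$. Then $D=O(\log(1/\sigma))$ and $2^D=\Omega(\sigma^{-1}/\log^2(1/\sigma))$.

Let $u$ be one of the $2^D$ odd multiples of $2^{-D-1}$ in $(0,1)$. Its unperturbed orbit consists of positive odd multiples of $2^{-D-1}$, so it stays at least $2^{-D-1}$ away from zero and from the kinks of the $T_j$. The perturbation moves the orbit by at most $D\omega$ and each kink by at most $\omega/2$. The perturbed orbit therefore stays positive and takes the same branches, and the same is true in a neighborhood of $u$.

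On that neighborhood (5) is attained, and the slope of $G_0$ is within $2^{-D-2}$ of its unperturbed value. The optimal value of (2) thus has at least $2^D$ distinct nonzero slopes. Each requires its own pivot, so $N\ge2^D-1$ by Proposition 1. ∎

## B Homotopy Continuation Method

This appendix states the method of Petrik et al. (2010) in the notation of (2) and proves Proposition 1. Let
$$Q=\{(t,x):\ g:=t\mathbf 1+Ax-b\ge0,\ x\ge0\},\qquad f_\lambda(t,x)=t+(c+\lambda\mathbf 1)^\top x .$$
For $\lambda\ge0$, a minimizer of $f_\lambda$ over $Q$ solves (2) with $u=\mathbf 1^\top x$. If $\lambda=0$, it also solves (2) for all larger $u$.

A *basis* is a pair $(R,S)$ with $|R|=|S|+1$ for which $G=[\mathbf 1,\,A_{RS}]$ is invertible. Its *point* is defined by $G(t,x_S)=b_R$ and $x_j=0$ for $j\notin S$. For each $\lambda$, define $y$ and $z$ by
$$G^\top y_R=(1,\ c_S+\lambda\mathbf 1),\qquad y_i=0\ \ (i\notin R),\qquad z=c+\lambda\mathbf 1-A^\top y .$$
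Then $\mathbf 1^\top y=1$ and $z_S=0$. The *multipliers* are $y_i$ for $i\in R$ and $z_j$ for $j\notin S$. They are affine in $\lambda$. For every $(t',x')$ with row slacks $g'$,
$$f_\lambda(t',x')=b^\top y+\sum_{i\in R}y_ig'_i+\sum_{j\notin S}z_jx'_j.\tag{6}$$
The $m+1$ quantities $g'_i$ and $x'_j$ in (6) form an affine coordinate system. An *edge* increases one of them from zero and holds the others at zero. By (6), the corresponding multiplier is the rate of change of $f_\lambda$ along that edge.

The method starts with $S=\emptyset$, $R=\arg\max b$, and $\lambda>0$ large enough that $z\ge0$. It repeats the following steps.

1. **Dual step.** Lower $\lambda$ as far as possible while keeping $\lambda$ and all multipliers nonnegative. If $\lambda=0$, stop; the current point is optimal for all remaining $u$. Otherwise, select a multiplier that is zero and has positive derivative in $\lambda$.
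2. **Primal step.** Move along the corresponding edge. If $\mathbf 1^\top x$ reaches 1, stop. If a new constraint of $Q$ becomes tight first, exchange it for the released one and continue from the resulting basis.

**Proof of Proposition 1.** At the point of any basis, the values $x_j$ for $j\in S$ and $g_i$ for $i\notin R$ are nonzero linear functions of $b$. Since $b$ has a density and there are finitely many bases, almost surely none of these values vanishes. Consequently, every edge leaving a feasible basis stays in $Q$ for a positive length.

We maintain the invariant that the current point is feasible and its multipliers are nonnegative. By (6), the point then minimizes $f_\lambda$. The invariant holds initially, and the dual step preserves it.

In the primal step the selected multiplier is zero, so every point of $Q$ on the edge minimizes $f_\lambda$. The rate of change of $\mathbf 1^\top x$ along the edge is the derivative of that multiplier in $\lambda$, which is positive. The blocking constraint varies along the edge, so it is linearly independent of the $m$ constraints held tight, and the exchange yields a basis. The new point minimizes $f_\lambda$ and all its edges are feasible for a positive length, so its multipliers are nonnegative. The invariant is restored.

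Because $\mathbf 1^\top x$ strictly increases, no basis repeats. The method therefore terminates, having produced an optimal solution for every $u\in[0,1]$.

At each basis after the first, $0<\mathbf 1^\top x\le1$, so $S\ne\emptyset$. Feasibility of the point gives (P), and nonnegativity of the multipliers gives (D). These bases are thus distinct complementary pairs. Every pivot except possibly the last ends at one of them, so there are at most $N+1$ pivots. Along an edge, $x$ is supported in $S$ and at most one more index, so it has at most $|R|$ nonzero entries.

Finally, let $q=|R|$. The dual step uses only the rows in $R$ and takes $O(qm)$ operations. The primal step uses only the columns in $S$ and at most one entering column, and takes $O(qn)$ operations. Successive matrices $G$ differ in at most one row and one column, so the inverse is updated in $O(q^2)\le O(qn)$ operations. If the active rows and columns are stored, each iteration reads at most one new row and one new column. ∎
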